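# ISS Gains Independent of the Neglected Damping Coefficients for the 1-D Wave PDE with Bounded Thermoelastic Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a string with a passive boundary damper and with viscous, thermal and Kelvin-Voigt damping. Karafyllis and Krstic proved Input-to-State Stability (ISS) of this system for distributed inputs, with constants that depend on the damping coefficients. We prove ISS for both distributed and boundary disturbances, in an energy norm, with gains and overshoot that do not depend on the friction coefficient $\mu$, the viscosity $\sigma$ or the thermal diffusivity $k$. They depend only on the wave speed, the damper gain and an upper bound for the thermoelastic coupling, and this bound cannot be dropped. The decay rate has order $(1+\sigma+\mu+1/k)^{-1}$, which is optimal for a uniform overshoot. We also admit boundary disturbances in the stronger norm of Karafyllis and Krstic. In that norm, with the other coefficients fixed, the best gain of the distributed input has order $\sigma^{-1/2}$ as $\sigma\to0^+$, and we compute its limit as $\sigma\to+\infty$.

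## 1. Introduction

The passive damper is designed for the ideal wave equation. A physical string also loses energy through friction with its surroundings, heat conduction and internal (Kelvin-Voigt) friction, and the coefficients of these mechanisms are seldom known. A robustness estimate is therefore most useful when its gains do not involve them.

Karafyllis and Krstic [1] studied these mechanisms by means of ISS Lyapunov functionals. Their result for the complete model, [1, Theorem 3], leaves three issues unresolved:

1) The boundary disturbance is omitted, because Kelvin-Voigt damping makes its time derivative act on the system.

2) The gain given by the proof becomes unbounded when the viscosity or the thermal diffusivity tends to zero, and when the friction coefficient tends to infinity.

3) The behavior of the gain for large viscosity is posed as an open problem.

Boundary disturbances for Kelvin-Voigt strings without a damper or thermal coupling were treated in [2,3]. For ISS of the ideal string with boundary damping, see [4,5]. Decay that is uniform under vanishing viscosity was proved for abstract undisturbed systems by Ervedoza and Zuazua [6], and for boundary damping by Tebou [7]. For a fixed analytic contraction semigroup with finitely many inputs, ISS can be deduced from exponential stability by the general theory of [8]. Here, however, analyticity is lost as the viscosity vanishes, and the decay rate tends to zero in three other limits. These results therefore do not give uniform gains.

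The present paper resolves the three issues. The main result is one ISS estimate, for both disturbances, that covers all values of the three damping coefficients when the thermoelastic coupling is bounded. We also show that no coercive quadratic functional satisfying a dissipation inequality of the type used in [1] can handle the boundary disturbance when the viscosity is positive.

We work instead in the frequency domain. The key fact is that the transfer function of the boundary disturbance has uniformly bounded variation along rays, at both low and high frequencies. The intermediate frequencies are controlled by the damper.

Several ingredients are borrowed. The boundary term in the energy and the variable $\sigma u_{xx}-u_t$ come from [1]. Splitting frequencies according to the viscosity is the idea of [6,7]. Interpolation of thermoelastic boundary terms is classical [9]. We use the Plancherel argument from the proof of the Gearhart-Prüss theorem [10], and Wei's quantitative form of that theorem [11]. Lower bounds for gains are obtained from periodic solutions, as in [2].

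Section 2 describes the model. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes.

**Notation.**

* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2=L^2(0,1)$, or of the state space when applied to states. Inner products are linear in the first argument. We write $u[t]=u(t,\cdot)$ and $\mathbb R_+=[0,+\infty)$.
* A prime denotes differentiation in $x$. A dot denotes differentiation in the time or frequency variable.
* $V=\{\phi\in H^1(0,1):\phi(0)=0\}$. For $\phi\in V$ we have $\max(\|\phi\|,|\phi(1)|)\le\|\phi'\|$ and $|\phi(1)|^2\le2\|\phi\|\|\phi'\|$. For $\phi\in H^1(0,1)$ we have $\|\phi\|_\infty^2\le\|\phi\|^2+2\|\phi\|\|\phi'\|$.
* $L=-d^2/dx^2$, with domain $H^2(0,1)\cap H^1_0(0,1)$.

## 2. The Model

The displacement $u$ and the temperature deviation $\theta$ satisfy, for $t>0$ and $x\in(0,1)$,

$$u_{tt}=c^2u_{xx}+\sigma u_{xxt}-\mu u_t-b\theta_x+f,\qquad \theta_t=k\theta_{xx}-\lambda u_{xt},\tag{2.1}$$

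$$u(t,0)=\theta(t,0)=\theta(t,1)=0,\qquad u_x(t,1)=-au_t(t,1)+d(t).\tag{2.2}$$

Here $a,c,b,\lambda,k>0$ and $\sigma,\mu\ge0$. Model (D) of [1] is the case $\sigma>0$, $d=0$, and Model (C) is the case $\sigma=0$.

A *solution* is a real pair $(u,\theta)$ with the regularity required in [1, Theorem 3]:

* $u\in C^2(\mathbb R_+\times[0,1])$ and $\theta\in C^0(\mathbb R_+\times[0,1])$;
* $\theta,u_{xx}\in C^1((0,+\infty);L^2)$, and $\theta[t],u_t[t]\in H^2(0,1)$ for $t>0$.

We assume $f\in C^0(\mathbb R_+;L^2)$. Condition (2.2) then forces $d\in C^1(\mathbb R_+)$, but no estimate below involves $\dot d$.

We use an energy norm and the stronger norm of [1]:

$$N(t)^2=\|u_t[t]\|^2+\|u_x[t]\|^2+\frac b\lambda\|\theta[t]\|^2+\min(1,\sigma)|u_x(t,1)|^2,$$

$$\mathcal N(t)^2=\|u_t[t]\|^2+\|u_x[t]\|^2+\|u_{xx}[t]\|^2+|u_t(t,1)|^2+\|\theta[t]\|^2.$$

Theorem 3 of [1] states that, for $\sigma>0$, there are constants $G,\omega,\gamma>0$, depending on all coefficients, such that every solution with $d=0$ satisfies

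$$\mathcal N(t)\le Ge^{-\omega t}\mathcal N(0)+\gamma\sup_{0\le\tau\le t}\|f[\tau]\|.\tag{2.3}$$

With the other coefficients fixed, let $\gamma(\sigma)$ be the infimum of all $\gamma$ for which (2.3) holds with some $G,\omega>0$. We address two questions:

1) Does ISS hold with respect to both $f$ and $d$, with gains that require no knowledge of $\sigma,\mu,k$?

2) Can $d$ be admitted in (2.3), and how does $\gamma(\sigma)$ behave?

## 3. Main Results

The first theorem answers the first question. Put

$$T=1+\sigma+\mu+\frac1k .$$

**Theorem 1 (Gains Independent of the Damping Coefficients):** *For every $a,c,\Lambda>0$ there is a constant $C>0$ with the following property. For all $\sigma,\mu\ge0$ and $k,b,\lambda>0$ with $b\lambda\le\Lambda$, every solution of (2.1), (2.2) satisfies, for all $t\ge0$,*

$$N(t)\le C\exp\left(-\frac{t}{CT}\right)N(0)+C\sup_{0\le\tau\le t}\|f[\tau]\|+C\sup_{0\le\tau\le t}|d(\tau)|.\tag{3.1}$$

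The next theorem answers the second question and contains [1, Theorem 3].

**Theorem 2 (Boundary Disturbance and Best Gain in the Strong Norm):** *Fix $a,c,b,\lambda,k>0$ and $\mu\ge0$. There is a constant $K>0$ such that, for every $\sigma>0$, every solution of (2.1), (2.2) satisfies, for all $t\ge0$,*

$$\mathcal N(t)\le K\left(1+\frac1\sigma\right)\left(e^{-t/(K(1+\sigma))}\mathcal N(0)+\sup_{0\le\tau\le t}|d(\tau)|\right)+\gamma(\sigma)\sup_{0\le\tau\le t}\|f[\tau]\|.\tag{3.2}$$

*Moreover,*

$$\frac1{K\sqrt\sigma}\le\gamma(\sigma)\le\frac K{\sqrt\sigma}\quad\text{for }0<\sigma\le c,\tag{3.3}$$

$$0\le\gamma(\sigma)-\frac1{c^2}\sqrt{1+\frac4{\pi^2}}\le\frac K\sigma\quad\text{for }\sigma\ge c.\tag{3.4}$$

The last theorem identifies features of Theorem 1 that cannot be improved.

**Theorem 3 (Sharpness):** *Let $\sigma>0$.*

*(a) Suppose that $b\lambda\le\Lambda$ and that $N(t)\le Ge^{-\omega t}N(0)$ for all solutions with $f=0$, $d=0$. Then $\omega\le CG/T$, where $C$ depends only on $a,c,\Lambda$.*

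*(b) Fix $a,c,\sigma$ and let $\mu=0$. There is $K>0$ such that, whenever $b\lambda\ge K$, there is $k>0$ for which the two gains in any exponential ISS estimate for $N$ have sum at least $\sqrt{b\lambda}/K$.*

*(c) Fix all coefficients. There is no constant $K$ such that $\|u_t[t]\|^2\le K\big(\mathcal N(0)^2+\int_0^td(\tau)^2d\tau\big)$ for all $t\ge0$ and all solutions with $f=0$.*

**Remarks: (i)** By Theorem 3(a), the decay rate attainable with a uniform overshoot tends to zero as $\sigma\to+\infty$, $\mu\to+\infty$ or $k\to0^+$. The gains in (3.1) remain bounded in these limits, whether they are taken separately or together. Thus (3.1) does not follow from its decay estimate by variation of constants.

**(ii)** With the weight parameter held fixed, the formulae in the proof of [1, Theorem 3] give a decay rate of order $\sigma^3$ and a gain of order $\sigma^{-4}$ as $\sigma\to0^+$. Theorem 2 gives a decay rate of order one and the exact order of the gain. Estimate (3.4) answers the question at the end of Section 4 of [1].

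**(iii)** Theorem 3(c) excludes any functional $\mathcal V$, continuous along solutions, with $K^{-1}\|u_t\|^2\le\mathcal V\le K\mathcal N^2$ and $\dot{\mathcal V}\le K(\|f\|^2+d^2)$. The general relation between quadratic Lyapunov functionals and estimates with $L^2$ inputs is discussed in [12].

## 4. Proofs of Main Results

We first rescale. Take $ct$ as the new time, $c^{-1}\sqrt{b/\lambda}\,\theta$ as the new temperature and $f/c^2$ as the new input. Replace $(\sigma,\mu,k,a)$ by $(\sigma/c,\mu/c,k/c,ac)$. The wave speed becomes $1$, and both coupling coefficients become $\beta=\sqrt{b\lambda}/c$. The quantities $N$ and $T$ change by factors bounded in terms of $c$.

Except in the proof of Theorem 3(b), we assume $\beta\le\bar\beta$, and $C$ denotes positive constants that depend only on $a$ and $\bar\beta$. We take $\sigma>0$ until the last step of the proof of Theorem 1.

**The semigroup.** For $X=(w,v,\theta,y)\in\mathcal H=(L^2)^3\times\mathbb C$, define

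$$\|X\|^2=\|w\|^2+\|v\|^2+\|\theta\|^2+a\sigma|y|^2 .$$

Let $\|X\|_*\le\|X\|$ be the norm obtained by replacing $\sigma$ with $\min(1,\sigma)$. We also write $\|\cdot\|_*$ for the norm of an operator from $L^2$ to $(\mathcal H,\|\cdot\|_*)$. With the stress $S=w+\sigma v'-\beta\theta$, set

$$AX=\left(v',\ S'-\mu v,\ k\theta''-\beta v',\ -\frac{S(1)+ay}{a\sigma}\right).$$

The domain $D(A)$ is defined by $v\in V$, $y=v(1)$, $\theta\in D(L)$ and $S\in H^1(0,1)$. Let $Bf=(0,f,0,0)$ and $\mathbf e=(0,0,0,1/(a\sigma))$, so that $\langle X,\mathbf e\rangle=y$.

For a solution we have $S(t,1)=(1+\sigma\partial_t)(d-au_t(t,1))$. Hence $X=(u_x,u_t,\theta,u_t(\cdot,1))$ satisfies

$$\dot X=AX+Bf+(d+\sigma\dot d)\mathbf e.\tag{4.1}$$

Integration by parts gives

$$\langle AX,X\rangle=-\mathcal D+2i\operatorname{Im}\langle v',w-\beta\theta\rangle,\qquad \mathcal D=\sigma\|v'\|^2+\mu\|v\|^2+k\|\theta'\|^2+a|y|^2.\tag{4.2}$$

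With $m=1+\sigma s$, the equation $(s-A)X=F$ reads

$$\begin{aligned}sw-v'&=F_1,&(s+\mu)v-S'&=F_2,\\ (s+kL)\theta+\beta v'&=F_3,&amv(1)+S(1)&=a\sigma F_4.\end{aligned}\tag{4.3}$$

For $s$ in the sector $\Sigma=\{s\ne0:|\arg s|\le3\pi/4\}$, define

$$J=s(s+kL)^{-1},\qquad M=I+\frac{\beta^2}mJ,\qquad p=\frac{s(s+\mu)}m,$$

$$n_s(U,\phi)=\langle MU',\phi'\rangle+p\langle U,\phi\rangle+as\,U(1)\overline{\phi(1)}\qquad(U,\phi\in V).$$

Substitute $v=sU$, $w=U'+F_1/s$ and $\theta=-\beta JU'+(s+kL)^{-1}F_3$. Then (4.3) is equivalent to

$$m\,n_s(U,\phi)=\langle F_2,\phi\rangle+a\sigma F_4\overline{\phi(1)}-\langle F_1/s-\beta(s+kL)^{-1}F_3,\phi'\rangle\quad\text{for all }\phi\in V.\tag{4.4}$$

For $s>0$ the form $n_s$ is coercive. By the Lax-Milgram and Lumer-Phillips theorems, $A$ generates a contraction semigroup. By (4.2), its numerical range lies in the parabolic region $|\operatorname{Im}z|^2\le-4(1+\beta)^2\sigma^{-1}\operatorname{Re}z$. For fixed coefficients the semigroup is therefore analytic, and $R(s)=(s-A)^{-1}=O(1/|s|)$ as $s\to\infty$ in $\Sigma$.

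We call $X(0)=(w_0,v_0,\theta_0,0)$ and $f$ *smooth data* if they are real, $w_0,v_0,\theta_0\in C_c^\infty(0,1)$ and $f\in C_c^\infty((0,+\infty)\times(0,1))$. Such an $X(0)$ lies in the domain of every power of $A$, so $\dot X=AX+Bf$ has a solution in $C^\infty(\mathbb R_+;D(A))$. The relations

$$v_x=w_t,\quad S_x=v_t+\mu v-f,\quad k\theta_{xx}=\theta_t+\beta w_t,\quad \sigma w_t+w=S+\beta\theta$$

give smoothness in $x$ by induction. Also $(1+\sigma\partial_t)(w+av)(t,1)=0$, and $(w+av)(0,1)=0$. Thus smooth data produce a solution $u=\int_0^xw$ of (2.1), (2.2) with $d=0$.

The proof of Theorem 1 uses three lemmas.

**Lemma 1:** *The imaginary axis lies in the resolvent set of $A$, and*

$$\|R(i\xi)\|\le C\left(1+\frac1{|\xi|}\right)\quad(\xi\in\mathbb R\setminus\{0\}),\qquad \|e^{tA}\|\le Ce^{-t/(CT)}\quad(t\ge0).\tag{4.5}$$

**Proof:** Let $s=i\xi\neq0$, $X\in D(A)$, $\|X\|=1$, $F=(s-A)X$ and $\varepsilon=(1+1/|\xi|)\|F\|$. We derive a contradiction if $\varepsilon$ is below a constant that depends only on $a,\bar\beta$.

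By (4.2), $\mathcal D\le\varepsilon$. Pair the equations (4.3) with the respective components of $X$ and take imaginary parts. Subtracting the first and third identities from the sum of the other two gives

$$\big|\|v\|^2+a\sigma|y|^2-\|w\|^2-\|\theta\|^2\big|\le\varepsilon.\tag{4.6}$$

Put $q=k\theta'$. From $(s+kL)\theta=-\beta sw+F_3+\beta F_1$ and $\mathcal D\le\varepsilon$ we get

$$\|\theta\|\le\beta\|w\|+C\varepsilon,\qquad\|q\|\le\sqrt{k\varepsilon},\qquad\|q'\|\le\beta|\xi|+C\varepsilon.\tag{4.7}$$

Since $\sigma|y|^2\le\sigma\|v'\|^2\le\varepsilon$, (4.6) and (4.7) imply $\|v\|,\|w\|\ge1/C$ for small $\varepsilon$. Moreover, $\|v'\|\ge\max\big(\|v\|,|\xi|(\|w\|-\varepsilon)\big)$. Using $\mathcal D\le\varepsilon$ again, and then the last equation of (4.3), we obtain

$$\mu+\sigma+\sigma\xi^2\le C\varepsilon,\quad1\le|m|\le C,\quad\|S\|\le C,\quad|v(1)|+|S(1)|\le C\sqrt\varepsilon.\tag{4.8}$$

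It suffices to prove $\|v\|^2\le C\varepsilon^{1/4}$.

We use the following observation. If $W'=sP+\phi_1$ and $P'=s\eta^{-2}W+\phi_2$, with a constant $1\le\eta\le C$, then

$$\|W\|\le C\big(|W(1)|+|P(1)|+\|\phi_1\|+\|\phi_2\|\big).\tag{4.9}$$

Indeed, $W\pm\eta P$ solve scalar linear equations with the purely imaginary coefficients $\pm s/\eta$.

*Case 1: $\beta^2\le k$.* Here $\beta\|\theta'\|\le\sqrt\varepsilon$. The functions $W=mv$ and $P=S+\beta\theta$ satisfy

$$W'=sP-F_1,\qquad P'=sW+(\mu+\sigma\xi^2)v+\beta\theta'-F_2.$$

By (4.8) and (4.9), $\|v\|\le C\sqrt\varepsilon$.

In the remaining cases $k<\beta^2$. Set $\eta^2=1+\beta^2$ and $W=(m+\beta^2)v-\beta q$. Then $\|W\|\le C$ and

$$W'=sS-F_1+\beta F_3,\qquad S'=s\eta^{-2}W+\mu v-F_2+\eta^{-2}(\sigma\xi^2v+\beta sq).\tag{4.10}$$

*Case 2: $k<\beta^2$ and $\beta^2k\xi^2\le1$.* By (4.7), $\beta|\xi|\|q\|\le\sqrt\varepsilon$ and $|q(1)|^2\le\|q\|^2+2\|q\|\|q'\|\le C\sqrt\varepsilon$. Applying (4.9) with $P=S$ gives $\|v\|\le\|W\|+\beta\|q\|\le C\varepsilon^{1/4}$.

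*Case 3: $k<\beta^2$ and $\beta^2k\xi^2>1$.* Now $\beta|\xi|\ge1/\bar\beta$ and $|\xi|\ge1/\bar\beta^2$. Consequently,

$$\|\theta'\|\le\beta|\xi|\sqrt\varepsilon,\quad\|q\|\le\beta\sqrt\varepsilon,\quad\|q\|_\infty^2\le C\beta^2|\xi|\sqrt\varepsilon,\quad\|S'\|+\|S\|_\infty^2\le C|\xi|.$$

Pair the third equation of (4.3) with $S$, and use the first equation of (4.10):

$$\beta\langle v',S\rangle=\langle F_3,S\rangle+\langle\theta,F_1-\beta F_3\rangle-\langle\theta',W\rangle+[q\bar S]_0^1-\langle q,S'\rangle .$$

The right side has modulus at most $C\beta|\xi|\varepsilon^{1/4}$. On the other hand,

$$\langle v',S\rangle=v(1)\overline{S(1)}-(\bar s+\mu)\|v\|^2+\langle v,F_2\rangle$$

has modulus at least $|\xi|\|v\|^2-C\varepsilon$. Hence $\|v\|^2\le C\varepsilon^{1/4}$.

Thus $\varepsilon\ge1/C$ in all cases. A spectral point on the imaginary axis would lie on the boundary of the spectrum, and so would be an approximate eigenvalue. The first estimate in (4.5) follows.

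For $s=0$, the unique solution of (4.3) is

$$\begin{gathered}v=-\int_0^xF_1,\qquad\theta=(kL)^{-1}(F_3+\beta F_1),\\ w=a\sigma F_4-av(1)+\int_x^1(F_2-\mu v)+\sigma F_1+\beta\theta.\end{gathered}\tag{4.11}$$

Hence $\|R(0)\|\le CT$. A Neumann series near $0$ and the first estimate elsewhere give $\sup_\xi\|R(i\xi)\|\le CT$. Wei's theorem [11, Theorem 1.3] states that a contraction semigroup on a Hilbert space satisfies $\|e^{tA}\|\le\exp\big(\pi/2-t/\sup_\xi\|R(i\xi)\|\big)$. This proves the second estimate. ◁

The transfer functions of $d$ and $f$ are

$$\mathcal G(s)=mR(s)\mathbf e,\qquad\mathcal F(s)=R(s)B.$$

Define

$$r_0=\min\left(\frac13,\frac1{6a}\right),\qquad\rho=\frac{6(1+3\bar\beta^2)}\sigma,\qquad\Sigma_0=\{s\in\Sigma:|s|\le r_0\text{ or }|s|\ge\rho\}.$$

**Lemma 2:** *The set $\Sigma_0$ lies in the resolvent set of $A$. There is a function $\varphi\ge0$ with $\int_0^\infty\varphi(r)dr\le14$ such that, for $s\in\Sigma_0$ and $r=|s|$,*

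$$\|\mathcal G(s)\|_*\le C,\qquad\|\dot{\mathcal G}(s)\|_*\le C\varphi(r),\qquad\|\mathcal F(s)\|_*\le C/r.$$

*If $r=\rho$, then $\|\mathcal G(s)\|_*\le C\rho^{-1/2}$. If $r\le r_0$, then $\|\mathcal F(s)\|_*\le C$ and $\|\dot{\mathcal F}(s)\|_*\le C\varphi(r)$.*

**Proof:** Since $\cos(3\pi/8)>1/3$, numbers $z_j$ that lie in one sector with vertex $0$ and opening $3\pi/4$ satisfy

$$\Big|\sum z_j\Big|\ge\frac13\sum|z_j|.\tag{4.12}$$

In particular, $|s+\alpha|\ge(r+\alpha)/3$ for $\alpha\ge0$. Put

$$h=h(r)=\sqrt{1+p(r)},\qquad\delta=\frac1{h+r},\qquad[U]^2=\|U'\|^2+h^2\|U\|^2+(h+r)|U(1)|^2.$$

The function $h$ is increasing, $h(0)=1$, and $|p(s)|\le3h^2$.

*Step 1: Coercivity.* Write $\frac msn_s(U,U)=I_1+I_2+I_3$, where

$$\begin{aligned}I_1&=s\big(\|U\|^2+a\sigma|U(1)|^2\big),\\ I_2&=\sigma\|U'\|^2+\mu\|U\|^2+a|U(1)|^2,\\ I_3&=s^{-1}\|U'\|^2+\beta^2\langle(s+kL)^{-1}U',U'\rangle.\end{aligned}$$

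Suppose that $r\le r_0$, and expand $U'$ in a sine series. All terms of $I_2+I_3$ have arguments between $0$ and $-\arg s$. Hence

$$|I_2+I_3|\ge\tfrac13\big(I_2+\|U'\|^2/r\big),\qquad|I_1|\le\tfrac16(\sigma+1/r)\|U'\|^2.$$

If $r\ge\rho$, then

$$|I_1+I_2|\ge\tfrac13(|I_1|+I_2),\qquad|I_3|\le(1+3\beta^2)\|U'\|^2/r\le I_2/6.$$

In both cases $|I_1+I_2+I_3|\ge\frac1{12}\big(|I_1|+I_2+\|U'\|^2/r\big)$. Since $|m|\le1+\sigma r$ and $h|U(1)|^2\le\|U'\|^2+h^2\|U\|^2$, we conclude that

$$|n_s(U,U)|\ge\tfrac1{12}\big(\|U'\|^2+p(r)\|U\|^2+ar|U(1)|^2\big)\ge[U]^2/C.\tag{4.13}$$

By (4.4) and the Lax-Milgram theorem, $s$ lies in the resolvent set.

*Step 2: The function $\varphi$.* With $h_0=\sqrt{1+\mu/\sigma}$, define

$$\varphi(r)=\frac1{(1+r)^{3/2}}+\frac{\dot h}{h^{3/2}}+\frac\sigma{(1+\sigma r)^2}+\frac{k^{1/8}}{(r+k)^{9/8}}+\frac{h_0}{(h_0+r)^2}.$$

The five terms have integrals $2,2,1,8,1$ over $(0,+\infty)$, for all values of the coefficients.

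From $\dot p=(s+\mu)/m^2+s/m$ we get

$$|\dot p(s)|\le18h\dot h,\qquad r|\dot p(s)|\le18h^2.\tag{4.14}$$

If $\ell\ge\pi^2$ is an eigenvalue of $L$, the corresponding eigenvalue of $M$ is $\frac sm\big(\sigma+\frac1s+\frac{\beta^2}{s+k\ell}\big)$. By (4.12) it has modulus at least $1/3$. Also $\dot J=kL(s+kL)^{-2}$, $\dot M=\beta^2(\dot J/m-\sigma J/m^2)$, and $k\ell^{7/8}(r+k\ell)^{-2}\le k^{1/8}(r+k)^{-9/8}$. Therefore

$$\|J\|+\|M\|+\|M^{-1}\|+r\|\dot M\|\le C,\qquad\|\dot JL^{-1/8}\|+\|\dot ML^{-1/8}\|\le C\varphi.\tag{4.15}$$

On $\Sigma_0$ we have

$$h^{1/2}\delta^2+\min(1,\sqrt\sigma)\,h\delta^2\le C\varphi.\tag{4.16}$$

Indeed, the first term is at most $(1+r)^{-3/2}$. For $r\le r_0$ the second is at most $1\le C\varphi$. For $r\ge\rho$, use $h_0/\sqrt2\le h\le h_0+\sqrt{r/\sigma}$.

Finally, every $Q\in H^1(0,1)$ satisfies

$$h^{-1/2}\|Q\|_\infty+h^{-1/4}\|L^{1/8}Q\|\le C\big(\|Q\|+\|Q'\|/h\big).\tag{4.17}$$

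The bound for $\|Q\|_\infty$ is immediate. For the other term, let $Q_j$ be the sine coefficients of $Q$ and $c_j$ the cosine coefficients of $Q'$. Integration by parts gives $|Q_j|\le Cj^{-1}(\|Q\|_\infty+|c_j|)$. Splitting the sum at $j=h$, we obtain

$$\sum_j j^{1/2}|Q_j|^2\le h^{1/2}\|Q\|^2+Ch^{-1/2}\|Q\|_\infty^2+Ch^{-3/2}\|Q'\|^2,$$

which proves (4.17).

*Step 3: Bounds for $\mathcal G$.* By (4.4),

$$\mathcal G(s)=(U',\,sU,\,-\beta JU',\,sU(1)),\qquad n_s(U,\phi)=\overline{\phi(1)}\ \text{ for all }\phi\in V.\tag{4.18}$$

Coercivity gives $|U(1)|\le C\delta$. Let $\chi(x)=\max(0,1-h(1-x))$, so that $\chi\in V$ and $\|\chi'\|+h\|\chi\|\le2h^{1/2}$. The function $\psi=U-U(1)\chi$ vanishes at $x=1$. Hence

$$|n_s(\psi,\psi)|=|U(1)|\,|n_s(\chi,\psi)|\le C\delta h^{1/2}[\psi].$$

It follows from (4.13) that

$$\|U'\|+h\|U\|\le Ch^{1/2}\delta.\tag{4.19}$$

Thus $\|\mathcal G(s)\|_*\le C\big(h^{-1/2}+\min(1,\sqrt\sigma)\big)\le C$. At $r=\rho$ we have $h\ge\rho/C$ and $\sigma\le C/\rho$, which gives the bound $C\rho^{-1/2}$.

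The function $Q=MU'$ satisfies $Q'=pU$ and $Q(1)=1-asU(1)$. Since $M$ commutes with $L$, (4.15), (4.17) and (4.19) give

$$|Q(1)|\le Ch\delta,\qquad\|L^{1/8}U'\|\le Ch^{3/4}\delta.\tag{4.20}$$

Differentiating (4.18) in $s$ gives $\dot U=-aU(1)U+z$, where

$$n_s(z,\phi)=-\dot p\langle U,\phi\rangle-\langle\dot MU',\phi'\rangle\quad\text{for all }\phi\in V.$$

By (4.13)-(4.15), (4.19) and (4.20),

$$[z]\le C\big(\dot h\|U\|+\varphi\|L^{1/8}U'\|\big)\le Ch\delta\varphi.$$

In particular, $\|z'\|+r\|z\|\le C\varphi$.

The operator $M$ is diagonal in a real orthonormal basis. Hence $z(1)=n_s(U,\bar z)=n_s(z,\bar U)$, and (4.14), (4.15), (4.19) give

$$r|z(1)|\le C\big(h^2\|U\|^2+\|U'\|^2\big)\le Ch\delta^2.$$

Since $\partial_s(sU)=Q(1)U+sz$, we arrive at

$$\|\dot U'\|+\|\partial_s(sU)\|+\|\partial_s(JU')\|\le C\big(h^{1/2}\delta^2+\varphi\big),\qquad|\partial_s(sU(1))|\le Ch\delta^2.$$

By (4.16), $\|\dot{\mathcal G}(s)\|_*\le C\varphi$.

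*Step 4: Bounds for $\mathcal F$.* Let $\|f\|=1$. Then $\mathcal F(s)f=m^{-1}(U',sU,-\beta JU',sU(1))$, where now $n_s(U,\phi)=\langle f,\phi\rangle$. By (4.13), $[U]\le C/h$. Since $h^2(1+\sigma r)\ge r^2$,

$$\|\mathcal F(s)\|_*\le\frac{C}{(1+\sigma r)h}\left(1+\frac rh+\sqrt{\sigma r}\right)\le\frac Cr.$$

For $r\le r_0$, the middle expression is also at most $C$.

The function $Q=MU'$ satisfies $\|Q\|\le C/h$ and $\|Q'\|=\|pU-f\|\le C$. Hence $\|L^{1/8}U'\|\le C$ by (4.17). For $r\le r_0$, differentiation of the equation for $U$ gives

$$[\dot U]\le C\big(|U(1)|+\dot h\|U\|+\varphi\big)\le C\big(1+\dot hh^{-2}+\varphi\big)\le C\varphi.$$

Together with $\|\dot JU'\|+|\partial_s(1/m)|\le C\varphi$, this proves $\|\dot{\mathcal F}(s)\|_*\le C\varphi$. ◁

The third lemma turns bounded variation in frequency into integrability in time.

**Lemma 3:** *Let $I\subseteq(0,+\infty)$ be an interval and $\zeta=e^{3\pi i/4}$. Let $\Phi$ be a Banach-space-valued function, holomorphic near $\{s\in\Sigma:|s|\in I\}$. Suppose that $\|\Phi(s)\|\le\alpha$ and $\|\dot\Phi(s)\|\le\psi(|s|)$ on this set, where $\int_I\psi\le\alpha$. Then*

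$$\int_0^\infty\left\|\int_I\left(\zeta e^{r\zeta t}\Phi(r\zeta)-\bar\zeta e^{r\bar\zeta t}\Phi(r\bar\zeta)\right)dr\right\|dt\le13\alpha.$$

**Proof:** Both $\Phi(r\zeta)$ and $\Phi(r\bar\zeta)$ differ from $\Phi(r)$ by at most $\frac{3\pi}4r\psi(r)$. Replacing them by $\Phi(r)$ changes the left side by at most

$$\frac{3\pi}2\int_I\int_0^\infty r\psi(r)e^{-rt/\sqrt2}\,dt\,dr\le7\alpha.$$

The inner integral becomes $\int_I\partial_r\kappa(r,t)\,\Phi(r)\,dr$, where $\kappa(r,t)=2it^{-1}e^{-rt/\sqrt2}\sin(rt/\sqrt2)$. We have $\int_0^\infty|\kappa(r,t)|dt\le2$ for every $r$, and $\kappa\to0$ as $r\to0$ or $r\to+\infty$. Integrate by parts in $r$. The endpoint terms contribute at most $4\alpha$, and the remaining integral at most $2\alpha$. ◁

**Proof of Theorem 1:** By Lemma 1 there is $\nu\in(0,r_0/2]$, depending only on $a,\bar\beta$, such that $R(s)$ exists and $\|R(s)\|\le C$ for $-\nu\le\operatorname{Re}s\le0$, $|\operatorname{Im}s|\ge r_0/2$.

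If $\rho\le r_0$, let $\Gamma=\partial\Sigma$. Otherwise, let $\Gamma$ be the boundary of

$$\Sigma_0\cup\{r_0\le|s|\le\rho,\ \operatorname{Re}s\ge-\nu\}.$$

In this case $\Gamma$ consists of parts of the rays $\arg s=\pm3\pi/4$, arcs of radii $r_0$ and $\rho$, and two segments of the line $\operatorname{Re}s=-\nu$. In both cases $\Gamma$ and the region to its right lie in the resolvent set. Orienting $\Gamma$ upward, we have for $t>0$

$$e^{tA}B=\frac1{2\pi i}\int_\Gamma e^{st}\mathcal F(s)ds,\qquad g(t):=(I+\sigma A)e^{tA}\mathbf e=\frac1{2\pi i}\int_\Gamma e^{st}\mathcal G(s)ds.\tag{4.21}$$

On the vertical segments write $s=-\nu+i\xi$ and $s_1=1+i\xi$. The resolvent identity gives

$$\|R(s)X\|\le C\|R(s_1)X\|,\qquad\|R(s)^*X\|\le C\|R(s_1)^*X\|.\tag{4.22}$$

Contractivity and Plancherel's theorem give

$$\int_{\mathbb R}\big(\|R(s_1)X\|^2+\|R(s_1)^*X\|^2\big)d\xi\le2\pi\|X\|^2.\tag{4.23}$$

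*Step 1: The boundary input.* Write $g=g_1+g_2$, where $g_2$ is the contribution of the vertical segments. By Lemmas 2 and 3, the rays contribute at most $C$ to $\int_0^\infty\|g_1\|_*dt$. So do the arcs of radius $r_0$. The arcs of radius $\rho$ contribute at most

$$C\rho^{-1/2}\int_{\rm arcs}\frac{|ds|}{|\operatorname{Re}s|}\le C\rho^{-1/2}\ln(\rho/\nu)\le C.$$

Hence $\int_0^\infty\|g_1\|_*dt\le C$.

To estimate $g_2$, consider $\dot X=AX+\psi\mathbf e$, $X(0)=0$, with scalar $\psi\in C_c^\infty(0,+\infty)$. By (4.2),

$$\frac d{dt}\|X\|^2\le-2a|y|^2+2|\psi||y|\le\frac{|\psi|^2}{2a}.$$

By duality, $\int_0^\infty|\langle e^{tA}\mathbf e,Y\rangle|^2dt\le\|Y\|^2/(2a)$ for every $Y\in\mathcal H$. Therefore

$$\|R(s_1)\mathbf e\|\le C,\qquad\int_{\mathbb R}|\langle R(s_1)\mathbf e,Y\rangle|^2d\xi\le C\|Y\|^2.$$

On the segments we have $|m|\le1+\sigma\rho\le C$, and $\|R(s)\mathbf e\|\le C$ by (4.22). The identity

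$$\langle R(s)\mathbf e,Y\rangle=\langle R(s_1)\mathbf e,Y\rangle+(1+\nu)\langle R(s)\mathbf e,R(s_1)^*Y\rangle$$

and (4.23) show that $\langle\mathcal G(s),Y\rangle$ has $L^2(d\xi)$ norm at most $C\|Y\|$ there. By Plancherel's theorem, $e^{\nu t}\langle g_2(t),Y\rangle$ has $L^2(dt)$ norm at most $C\|Y\|$. Thus $\int_0^\infty|\langle g_2(t),Y\rangle|dt\le C\|Y\|$. Taking the supremum over $\|Y\|=1$ in the convolution with $g_2$, and adding the bound for $g_1$, we get

$$\left\|\int_0^tg(t-\tau)d(\tau)d\tau\right\|_*\le C\sup_{0\le\tau\le t}|d(\tau)|.\tag{4.24}$$

For fixed coefficients, $g_2(t)=O(e^{-\nu t})$, so $g\in L^1(\mathbb R_+;\mathcal H)$.

*Step 2: The distributed input.* We claim that

$$\int_0^\infty\|e^{tA}B\|_*dt\le C.\tag{4.25}$$

The interval $t\le1$ is covered by contractivity. For $t\ge1$, use (4.21). The parts of the rays with $r\le r_0$ are covered by Lemmas 2 and 3. Since $\|\mathcal F(s)\|_*\le C/r$, the other parts of the rays and the arcs contribute at most $Ce^{-\nu t}$. On each vertical segment,

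$$\int e^{st}\langle R(s)X,Y\rangle ds=\frac1t\Big[e^{st}\langle R(s)X,Y\rangle\Big]+\frac1t\int e^{st}\langle R(s)X,R(s)^*Y\rangle ds.$$

By (4.22) and (4.23), this has modulus at most $Ce^{-\nu t}\|X\|\|Y\|$. This proves (4.25).

*Step 3: The initial state.* We claim that

$$\|e^{tA}X\|_*\le Ce^{-t/(CT)}\|X\|_*.\tag{4.26}$$

If $\rho>r_0$, then $\sigma\le C$. The two norms are then uniformly equivalent, and Lemma 1 applies.

If $\rho\le r_0$, then $\sigma\ge1$ and $g=g_1$. Moreover, $\|g(t)\|_*\le C/t$, because $\mathcal G$ is bounded on $\Sigma$. The definition of $g$ gives

$$\sigma e^{tA}\mathbf e=e^{-t/\sigma}\sigma\mathbf e+\int_0^te^{-(t-\tau)/\sigma}g(\tau)d\tau.$$

This is bounded by $C$ in $\|\cdot\|_*$. Splitting the integral at $t/2$ also gives the bound $C\sigma/t$. Write $X=(w,v,\theta,0)+ay\,\sigma\mathbf e$, and apply Lemma 1 to the first term. We obtain $\|e^{tA}X\|_*\le C\min(1,T/t)\|X\|_*$. The semigroup property now yields (4.26).

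*Step 4: Conclusion.* Apply variation of constants to (4.1), and integrate the term containing $\dot d$ by parts. This is legitimate because $g$ is integrable. For

$$Z=X-\sigma d\,\mathbf e=(u_x,\,u_t,\,\theta,\,-u_x(\cdot,1)/a)$$

we obtain

$$Z(t)=e^{tA}Z(0)+\int_0^te^{(t-\tau)A}Bf[\tau]d\tau+\int_0^tg(t-\tau)d(\tau)d\tau.\tag{4.27}$$

The quantities $\|Z(t)\|_*$ and $N(t)$ are uniformly equivalent. Hence (4.24)-(4.26) prove (3.1) for $\sigma>0$.

A solution with zero viscosity also solves, for $t\ge t_0>0$, the system with viscosity $\sigma>0$ and input $f-\sigma u_{xxt}$. Apply (3.1) from time $t_0$, let $\sigma\to0^+$, and then let $t_0\to0^+$. This proves the case $\sigma=0$. ◁

**Proof of Theorem 2:** Here $K$ denotes constants that may depend on all coefficients except $\sigma$. Write $w=u_x$ and $v=u_t$. Let $\gamma_0$ be the supremum of $\mathcal N(t)$ over $t\ge0$ and over all smooth data with $X(0)=0$ and $\sup_\tau\|f[\tau]\|\le1$, in the original variables. Clearly $\gamma_0\le\gamma(\sigma)$.

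*Step 1: Estimate (3.2).* Define

$$(\mathcal M\phi)(t)=\frac1\sigma\int_0^te^{-(t-\tau)/\sigma}\phi(\tau)d\tau.$$

For $\phi\ge0$, the Cauchy-Schwarz inequality and integration by parts give

$$(\mathcal M\phi)^2\le\mathcal M(\phi^2),\qquad-\mathcal M\dot\phi\le\sigma^{-1}\big(e^{-t/\sigma}\phi(0)+\mathcal M\phi\big).\tag{4.28}$$

Put $z=\sigma w_x-v$ and $\Phi=f-\mu v-\beta\theta_x$. Then

$$z_t=-w_x-\Phi,\qquad z=e^{-t/\sigma}z[0]-\mathcal M(v+\sigma\Phi).\tag{4.29}$$

Therefore

$$\|w_x\|\le\sigma^{-1}\big(\|v\|+e^{-t/\sigma}\|z[0]\|+\mathcal M\|v\|\big)+\mathcal M\big(\|f\|+\mu\|v\|+\beta\|\theta_x\|\big).\tag{4.30}$$

The heat equation gives $\frac d{dt}\|\theta\|^2+k\|\theta_x\|^2\le\beta^2\|v\|^2/k$. By (4.28),

$$\mathcal M\|\theta_x\|^2\le K\mathcal M\|v\|^2+K\sigma^{-1}\big(e^{-t/\sigma}\|\theta[0]\|^2+\mathcal M\|\theta\|^2\big).\tag{4.31}$$

Let $\omega=1/(K(1+\sigma))$, with $K\ge4$ sufficiently large. By (4.24), (4.26), (4.27) and contractivity, for $\tau\le t$,

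$$\|Z(\tau)\|_*\le K\Big(e^{-\omega\tau}\mathcal N(0)+\sup_{[0,t]}|d|+\int_0^t\|f\|\Big).$$

Insert this bound in (4.30) and (4.31). Use $\mathcal M(e^{-2\omega\cdot})\le2e^{-2\omega t}$ and $a|v(t,1)|\le|d|+\|w\|+\|w_x\|$. The result is

$$\mathcal N(t)\le K\left(1+\frac1\sigma\right)\Big(e^{-\omega t}\mathcal N(0)+\sup_{[0,t]}|d|+\int_0^t\|f\|\Big).\tag{4.32}$$

Fix $t$. By cutting off and mollifying $f$, choose $f_j\in C_c^\infty((0,+\infty)\times(0,1))$ with $\sup\|f_j\|\le\sup_{[0,t]}\|f\|$ and $\int_0^t\|f-f_j\|\to0$. Subtract from the given solution the response to $f_j$ from rest, and apply (4.32) to the difference. Letting $j\to\infty$ proves (3.2) with $\gamma_0$ in place of $\gamma(\sigma)$. The next two steps show that $\gamma_0$ is finite. Hence $\gamma(\sigma)=\gamma_0$.

In Steps 2 and 3 we take smooth data with $X(0)=0$ and $\sup\|f\|\le1$ in the rescaled variables, and extend the solution by zero to $t<0$. Theorem 1 gives $\|X(t)\|_*\le K$.

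*Step 2: Upper bound for $\sigma\le1$.* The energy identity $\frac12\frac d{dt}\|X\|^2+\mathcal D=\langle f,v\rangle$ gives

$$\int_{t-1}^t\big(\sigma\|v_x\|^2+\|\Phi\|^2\big)d\tau\le K\quad\text{for all }t.$$

By (4.29), $\|z\|\le K+\int_0^te^{-(t-\tau)}\|\Phi\|d\tau\le K$. Using $w(t,1)=-av(t,1)$, we find

$$\frac12\frac d{dt}\big(\|z\|^2+\|w\|^2\big)+\sigma\|w_x\|^2+av(t,1)^2=-\langle z,\Phi\rangle.$$

Thus $E_1=\|v_x\|^2+\|w_x\|^2$ satisfies $\int_{t-1}^tE_1\le K/\sigma$. Since $v_x(t,1)=-av_t(t,1)$, we also have

$$\tfrac12\dot E_1=-av_t(t,1)^2-\sigma\|v_{xx}\|^2-\langle\Phi,v_{xx}\rangle\le\frac{\|\Phi\|^2}{4\sigma}.$$

It follows that

$$E_1(t)\le\int_{t-1}^t\left(E_1+\frac{\|\Phi\|^2}{2\sigma}\right)d\tau\le\frac K\sigma.$$

This proves the upper bound in (3.3).

*Step 3: Upper bound for $\sigma\ge1$.* Let $E_0=\|v\|^2+a\sigma v(t,1)^2+\|\theta\|^2$. Then $\frac12\dot E_0+\mathcal D=\langle f,v\rangle-\langle w,v_x\rangle\le K\|v_x\|$, so

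$$\dot E_0+\sigma\|v_x\|^2+2k\|\theta_x\|^2\le K/\sigma.\tag{4.33}$$

Since $E_0\le K(\sigma\|v_x\|^2+\|\theta_x\|^2)$, we get $E_0\le K/\sigma$. In particular, $|w(t,1)|=a|v(t,1)|\le K/\sigma$.

Applying $\mathcal M$ to (4.33) and using (4.28) gives $\mathcal M\|v_x\|^2\le K/\sigma^2$. By (4.31), $\mathcal M\|\theta_x\|^2\le K/\sigma^2$. Now (4.30) and Wirtinger's inequality yield

$$\|w_x\|\le1+\frac K\sigma,\qquad\|w\|\le|w(t,1)|+\frac2\pi\|w_x\|\le\frac2\pi+\frac K\sigma.$$

The other terms of $\mathcal N^2$ are at most $K/\sigma$. The rescaled input is $f/c^2$, so the upper bound in (3.4) follows.

*Step 4: Lower bounds.* Letting $t\to+\infty$ in (3.2) shows that every time-periodic solution with $d=0$ satisfies $\sup\mathcal N\le\gamma(\sigma)\sup\|f\|$. In the original variables, the stationary solution $u=\sin(\pi x/2)$, $\theta=0$, $f=c^2\pi^2u/4$ gives the lower bound in (3.4).

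For rescaled $\sigma\le1$, put $\xi=\sigma^{-1/2}$ and fix a nonzero real $\chi\in C_c^\infty(0,1)$. Define

$$U=\xi^{-1}\chi e^{-i\xi x},\qquad\Theta=-i\beta\xi(i\xi+kL)^{-1}U'.$$

Pairing the equation for $\Theta$ with $\Theta$ gives $k\|\Theta'\|\le\beta\xi\|U\|\le K$. The real part of $e^{i\xi t}(U,\Theta)$ is a periodic solution with $d=0$. Its input has amplitude

$$-(U''+\xi^2U)-i\sigma\xi U''+i\mu\xi U+\beta\Theta',$$

whose norm is at most $K$. On the other hand, $\|U''\|\ge\|U'\|^2/\|U\|\ge\xi\|\chi\|$, and $\sup_t\|u_{xx}[t]\|\ge\|U''\|/\sqrt2$. This proves the lower bound in (3.3). ◁

**Proof of Theorem 3:** (a) We may assume $\omega>0$. Integrate the assumed estimate in time for smooth data, and use density. This gives $\|R(0)F\|_*\le CG\omega^{-1}\|F\|_*$ for all real $F$ with $F_4=0$. By (4.11):

* $F=(1,0,-\beta,0)$ produces $w=a+\sigma+\mu(1-x^2)/2$;
* $F=(0,0,\sin\pi x,0)$ produces $\theta=\sin(\pi x)/(k\pi^2)$.

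Hence $T\le CG/\omega$.

(b) Choose $\alpha\in(0,\pi/2)$ with $\cos\alpha=a\sigma\alpha\sin\alpha$. For large $\beta$, set

$$s=i\alpha\beta,\quad\kappa=i\alpha(1+m/\beta^2)^{-1/2}=i\alpha+O(1/\beta),\quad U_0=\sinh(\kappa x),\quad S=(m+\beta^2)U_0'.$$

Then $S'=s^2U_0$ and

$$S(1)+amsU_0(1)=i\alpha\beta^2(\cos\alpha-a\sigma\alpha\sin\alpha)+O(\beta)=O(\beta).$$

Thus $d_0=S(1)/m+asU_0(1)$ stays bounded as $\beta\to+\infty$, while $\|sU_0\|\ge\beta/K$.

For $k>0$, define $U_k\in V$ by $U_k'=(m+\beta^2J)^{-1}S$, and let $\Theta_k=-\beta JU_k'$. These functions solve a linear ODE system with smooth forcing, so they are smooth. The real part of $e^{st}(U_k,\Theta_k)$ is a periodic solution, with input amplitudes

$$f_k=s^2U_k-S',\qquad d_k=S(1)/m+asU_k(1).$$

Fix $\beta$ and let $k\to0^+$. Each eigenvalue of $J$ tends to $1$, and $\|M^{-1}\|\le3$ by (4.12). Hence $U_k\to U_0$ in $H^1(0,1)$, so $f_k\to0$ in $L^2$ and $d_k\to d_0$. The gains $\gamma_1,\gamma_2$ of any exponential ISS estimate satisfy

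$$\|sU_k\|/\sqrt2\le\gamma_1\|f_k\|+\gamma_2|d_k|.$$

For sufficiently small $k$, this gives $\gamma_1+\gamma_2\ge\beta/K$.

(c) Let $U$ solve (4.18) with real $s=r\ge\rho$. Then $e^{rt}(U,-\beta JU')$ is a smooth real solution with $f=0$ and $d=e^{rt}$. If the stated inequality held, letting $t\to+\infty$ would give $r\|U\|=O(r^{-1/2})$.

As $r\to+\infty$, $h$ has order $r^{1/2}$. By (4.19), $r\|U'\|=O(r^{1/4})$. Therefore

$$|rU(1)|^2\le2r^2\|U\|\|U'\|\to0.$$

But (4.20) gives $|1-arU(1)|\le Ch\delta\to0$, a contradiction. ◁

## 5. Concluding Remarks

When the thermoelastic coupling is bounded, the passive damper attenuates distributed and boundary disturbances in the energy norm with gains that require no knowledge of the three damping coefficients. Apart from the weight $\min(1,\sigma)$ in the norm, these coefficients enter the estimate only through the time scale $T$. In the stronger norm of [1], with the other coefficients fixed, the best gain of the distributed input grows like $\sigma^{-1/2}$ for small viscosity and tends to $c^{-2}\sqrt{1+4/\pi^2}$ for large viscosity.

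The constant in Theorem 1 has not been optimized, and we do not claim that the factor $1+1/\sigma$ in (3.2) is sharp. Other thermal boundary conditions and input delays, both raised in [1], are not treated here.
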